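# The detection threshold for latent confounders in linear non-Gaussian acyclic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** ParceLiNGAM and its successors detect latent confounders through dependence between estimated external influences. We determine how much data any method needs for this task. Consider a linear non-Gaussian acyclic model on $d$ variables whose graph, coefficients, causal order and noise densities are all unknown. Let a weak confounder with random loadings add a fraction $\tau/d$ to the noise variance of an average equation. For smooth light-tailed noise and large $d$, we prove that reliable detection has a sharp threshold at the sample size
$$n^*=\frac{d}{J(J-1)\,\tau^2},$$
where $J>1$ is the smallest Fisher information of an admissible standardized noise density. Below $n^*$ no test is consistent, even if the causal order and the densities are revealed. Above $n^*$ a spectral test on transformed residuals is consistent without this knowledge. It needs no sparsity, no faithfulness and no bound on the coefficients. The same threshold governs finding the direction in which the confounder acts.

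## 1 Introduction

In the linear non-Gaussian acyclic model (LiNGAM) of Shimizu et al. (2006), the absence of latent confounders can be tested. Regressing each variable on its predecessors in a correct causal order must leave independent residuals. For Gaussian data this requirement is empty. Tashiro et al. (2014) built ParceLiNGAM on such tests, and related tests drive the methods of Entner and Hoyer (2011), Maeda and Shimizu (2020) and Wang and Drton (2023). The conclusions of these methods rest on tests that did *not* reject. One therefore needs to know how much confounding can escape the best possible test.

Much is now known about identification and estimation with confounders (Hoyer et al., 2008; Salehkaleybar et al., 2020; Schkoda et al., 2024; Cai & Hara, 2026). There are also calibrated goodness-of-fit tests (Schkoda & Drton, 2023; Wang et al., 2023; Schultheiss et al., 2024). To our knowledge, even the order of the optimal sample size for detecting a confounder among many variables has not been determined. We find it together with its exact constant.

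The closest mathematical work concerns spiked random matrices. Their eigenvalues undergo a phase transition (Baik et al., 2005). For non-Gaussian noise one should first apply the score function to each entry (Lesieur et al., 2015; Perry et al., 2018; Jung et al., 2021). We borrow this idea, and the second moment method as used by Perry et al. (2018) and Banks et al. (2018). Random loadings were used to study confounding by Janzing and Schölkopf (2018), who also take the causal coefficients to be random.

In a spiked model, signal plus noise is observed directly. Here it is first multiplied by an unknown matrix, which has about $d^2/2$ free entries and is triangular in one of $d!$ orders. At the threshold, the error in estimating one entry is about $\sqrt d$ times the signal in that entry. We show that the unknown coefficients reduce the information per pair of variables from $J^2$ to $J(J-1)$, and that the unknown order and densities cost nothing further.

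Section 2 sets up the problem. Section 3 states the threshold, explains the lower bound and presents the test. Section 4 concludes, and all proofs are in the appendix.

## 2 Background: LiNGAM with weak latent confounders

We write the latent variable LiNGAM of Hoyer et al. (2008) with standardized noise:
$$x=Bx+D(\Lambda f+e),\qquad\text{that is,}\qquad x=A(\Lambda f+e),\quad A=(I-B)^{-1}D. \tag{1}$$
Here $B$ is any $d\times d$ matrix with an acyclic graph, and $D$ is any positive diagonal matrix. The external influences $e_i$ and the confounders $f_j$ are mutually independent, with mean zero and variance one.

Fix a constant $K\ge1$. We call a law *light-tailed* if it satisfies the logarithmic Sobolev inequality with constant $K$.

**(A1)** Each $e_i$ has an unknown density in a fixed set $\mathcal P$, which is weakly compact and closed under reflection. Every $p=\exp(-U)\in\mathcal P$ is standardized and light-tailed, and $|U^{(k)}|\le K$ for $k=2,3,4$. The Fisher informations $J_p=\int (U')^2p$ satisfy $J:=\inf_{\mathcal P}J_p>1$.

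**(A2)** Each $f_j$ is light-tailed. Its law is unknown and may be Gaussian.

A standardized density has $J_p\ge1$, with equality only for the Gaussian. Any finite set of standardized non-Gaussian finite mixtures of Gaussians, together with their reflections, satisfies (A1) for some $K$.

The null hypothesis is $\Lambda=0$. The alternative is the following.

**(A3)** The first column of $\Lambda$ is $\lambda=\sqrt{\tau/d}\;v$. The $v_i$ are drawn independently from a fixed symmetric law with variance one, $|v_i|\le K$ and $E\exp(sv_i)\le\exp(s^2/2)$ for all $s$. There may be any number of further columns. They form a nonrandom matrix $\Lambda_*$ whose rows have squared norm at most $K\tau/d$.

Random signs and uniform loadings are allowed. So is a confounder that affects each variable with a fixed probability of at least $1/3$, with constant magnitude and random sign. The vector $v$ is drawn once, and we then observe $n$ independent copies of $x$.

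For a test, let $\alpha$ be its largest rejection probability under the null and $\beta$ its largest acceptance probability under the alternative. The suprema range over $B$, $D$, $\Lambda_*$ and the laws of $e$ and $f$. Probabilities under the alternative include the draw of $v$.

We also want to locate the confounding. For $w\ne0$ let
$$r(w)=|\Lambda^TA^Tw|^2/|A^Tw|^2 .$$
This is the ratio of confounder variance to noise variance in $w^Tx$. With a single confounder its maximum is $|\lambda|^2\approx\tau$.

**Notation.** We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For matrices, $O(\cdot)$ and $o(\cdot)$ refer to the operator norm. The matrix $X^\circ$ is $X$ with its diagonal set to zero, and $X\doteq Y$ means $X^\circ=Y^\circ$. The symmetric matrix with zero diagonal that agrees with $X$ below the diagonal is $\mathcal TX$. For functions $\phi_1,\dots,\phi_d$ we put $\phi(y)=(\phi_i(y_i))_i$. Constants $C,c>0$ never depend on $d,n,\tau,B$ or $D$.

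## 3 The detection threshold

### 3.1 Main result

**Theorem 1.** *Assume (A1)–(A3). Let $d\to\infty$, $\tau\to0$ and*
$$nJ(J-1)\tau^2/d\to\gamma\in(0,\infty).$$

*(i) Suppose $\gamma<1$. Then every test satisfies $\beta\ge1-C\sqrt\alpha-o(1)$. For every estimator $\hat w$, the infimum of $E\,r(\hat w)/\tau$ over the alternative tends to zero. Both statements hold even if there is a single confounder and the causal order, $D$ and the laws of $e$ and $f$ are revealed.*

*(ii) Suppose $\gamma>1$ and $\tau\log^6d\to0$. Then Algorithm 1 below has $\alpha\to0$ and $\beta\to0$. For any $c<1-1/\gamma$ it can be tuned so that $r(\hat w)\ge c\tau$ with probability tending to one, uniformly over the alternative.*

The condition in (ii) amounts to $n/(d\log^{12}d)\to\infty$. Thus the threshold is sharp down to sample sizes that are almost linear in $d$. Edges may be arbitrarily weak, so the test succeeds even when the causal order cannot be recovered.

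Randomness of the loadings matters only for the constant.

**Theorem 2.** *Assume (A1), (A2) and the limits in Theorem 1(ii). There is $\gamma_0=\gamma_0(K,\mathcal P)$ such that, for $\gamma>\gamma_0$, some test has both error probabilities tending to zero, uniformly over $B$, $D$, the laws of $e$ and $f$, and all nonrandom $\Lambda$ with*
$$\|\Lambda\|_F^2\le K\tau,\qquad \|(\Lambda\Lambda^T)^\circ\|\ge\tau/2 .$$
*For $\gamma<1$ there is no such test.*

An informal calculation explains the constant. Let all $e_i$ have density $\exp(-U)$, and let $j$ precede $i$. The score for the product $\lambda_i\lambda_j$ is $U'(e_i)U'(e_j)$, which has variance $J^2$. Changing the connection strengths produces the score $U'(e_i)e_j$. Projecting this out leaves
$$U'(e_i)\,\{U'(e_j)-e_j\},$$
which has variance $J(J-1)$. Each pair then has a squared signal-to-noise ratio of only about $\gamma/d$. However, the signals of all the pairs form a matrix of rank one, and it produces an outlying eigenvalue once $\gamma>1$.

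### 3.2 A confounder concealed by the connection strengths

For the lower bound we let the edges cancel the covariance that the confounder creates. Take $e_i$ with a common density $p\in\mathcal P$ and a single confounder $f$, and set
$$x_i^*=e_i+\lambda_i\Big(f-\sum_{j<i}\lambda_jx_j^*\Big). \tag{2}$$
Let $q_v$ be the density of $x^*$, and let $q_0$ be that of $e$.

**Lemma 1.** *Let $v,v'\in[-K,K]^d$ give loadings $\lambda,\lambda'$. Let $\Xi$ be the maximum of $|\sum_{j\le i}v_j^kv_j'^{\,l}|$ over $i\le d$ and over exponents with $(k,l)=(1,1)$ or $k+l=3$. For small $\tau$,*
$$\int\frac{q_vq_{v'}}{q_0}=1+\frac{J_p(J_p-1)}2(\lambda^T\lambda')^2+O\Big(\frac{\tau^3\Xi^2}{d^2}+\frac{\tau^2}d\Big).$$

The remainder must be this small because $(\lambda^T\lambda')^2$ is typically of order $\tau^2/d$. A remainder of order $\tau^3$ would cover only $n\gg d^3$.

The coefficients in (2) depend on $\lambda$, which our alternative does not allow. We remove this dependence by averaging over the group of triangular matrices, in the manner of the Hunt–Stein theorem.

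### 3.3 A test that attains the threshold

Fix $\varepsilon\in(0,1)$ and put
$$\ell=\log d,\quad \delta=\ell^2\tau,\quad \sigma_1^2=\frac{1+\varepsilon}J,\quad \sigma_2^2=\frac{1+\varepsilon}{J-1},\quad \theta=\frac{\sqrt{\gamma(1-\varepsilon)}}{1+\varepsilon}.$$
Throughout this subsection $\tau\ell^6\to0$, so that $\tau\le\delta\le\sqrt\tau=o(\ell^{-3})$ for large $d$.

We first need substitutes for the unknown scores.

**Lemma 2.** *There is a bounded set $\mathcal V$ in a finite-dimensional space of smooth compactly supported functions with the following property. For every $p\in\mathcal P$ and $e\sim p$, there are $\psi,\chi\in\mathcal V$ with*
$$E\psi'(e)=E\chi'(e)=1,\quad \operatorname{cov}(\chi(e),e)=0,\quad \operatorname{var}\psi(e)=\sigma_1^2,\quad \operatorname{var}\chi(e)=\sigma_2^2 . \tag{3}$$

Let $\mathcal F$ be a $1/d$-net of $\mathcal V$ in the $C^2$ norm, with at most $d^C$ elements.

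Next we need a form of the Darmois–Skitovitch theorem that is uniform in $d$.

**Lemma 3.** *For every $\eta>0$ there is $\kappa>0$ such that the following holds for all $d$. Let each of $e$ and $\tilde e$ have independent coordinates with densities in $\mathcal P$, and let $Q$ be orthogonal. If the characteristic functions of $Qe$ and $\tilde e$ differ by at most $2\kappa$ on the ball of radius $1/\kappa$, then every row of $Q$ is within $\eta$ of a signed coordinate vector.*

We use this $\kappa$ for a small constant $\eta$, which depends only on $K$ and $\mathcal V$ and is chosen in the proof of Lemma 5.

The next lemma separates estimation error from confounding. Write $[\phi']$ and $[e\phi]$ for the diagonal matrices with entries $E\phi_i'(e_i)$ and $E\,e_i\phi_i(e_i)$.

**Lemma 4.** *Let $y=(I+\Delta)(e+\Lambda f)$ and $y^0=(I+\Delta)e$, where $\|\Delta\|=O(\delta)$ and $\|\Lambda\|_F^2=O(\tau)$. If the $\phi_i$ and $\xi_i$ have uniformly bounded first and second derivatives, then*
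$$\operatorname{cov}(\phi(y^0),\xi(y^0))\doteq[\phi']\Delta[e\xi]+[e\phi]\Delta^T[\xi']+O(\delta^2), \tag{4}$$
$$\operatorname{cov}(\phi(y),\xi(y))\doteq\operatorname{cov}(\phi(y^0),\xi(y^0))+[\phi']\Lambda\Lambda^T[\xi']+O(\delta\sqrt\tau). \tag{5}$$

This suggests two statistics.

- For the pair $(\psi,\chi)$, the first-order error in (4) vanishes below the diagonal if $\Delta$ is lower triangular. This statistic is efficient, but sensitive to mistakes in the order.
- For the pair $(\chi,\chi)$, the first-order error vanishes for every $\Delta$. This statistic is less efficient, but robust.

We use the first to propose a small subspace and the second to test within it. Hats denote sample quantities, and their subscripts name the block of data used.

---

**Algorithm 1: A spectral test for latent confounders**

---

**INPUT:** The data, $\tau$, $\gamma$, and $\varepsilon$ small enough that $\theta>1$.

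1. Split the data into five blocks. Blocks 0, 1 and 2 have size $\lfloor n/\ell\rfloor$, block 4 has size $\lfloor\varepsilon n\rfloor$, and block 3 holds the remaining $n_3$ observations.

2. For each ordering $\pi$, use block 0 to regress every variable on its predecessors, without intercept. Scale the residuals to unit mean square and list them in the order $\pi$. This defines a linear map $y=V_\pi x$. A *candidate* is an ordering together with functions $\psi_i,\chi_i\in\mathcal F$ for $i\le d$.

3. Select the first candidate that satisfies the following conditions. If there is none, reject.

   (a) On the ball of radius $1/\kappa$, the empirical characteristic function of $y$ in block 1 is within $\kappa$ of that of some product of densities in $\mathcal P$.

   (b) For every $i$, the sample versions of (3) for $\psi_i,\chi_i,y_i$ in block 1 hold to within $\ell^{-3}$.

   (c) $\|\widehat{\operatorname{cov}}_1(\chi(y),y)^\circ\|\le\delta$.

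   (d) $\operatorname{tr}(S_1S_2)\le d\tau^2/\ell$, where $S_k=\mathcal T\,\widehat{\operatorname{cov}}_k(\psi(y),\chi(y))$.

4. Let $W=(\sigma_1\sigma_2)^{-1}\sqrt{n_3/d}\;S_3$. Let $\Pi$ be the projection onto the eigenvectors of $W$ whose eigenvalues exceed the midpoint of $2$ and $\theta+1/\theta$.

5. Reject if the largest eigenvalue of $\Pi\,\widehat{\operatorname{cov}}_4(\chi(y),\chi(y))^\circ\,\Pi$ exceeds $\tau(1-\theta^{-2})/2$. Let $z$ be a corresponding unit eigenvector.

**OUTPUT:** The decision and $\hat w=V_\pi^Tz$.

---

The selected ordering need not be correct. The next lemma shows that it is good enough.

**Lemma 5.** *Suppose $\|\Lambda\|_F^2=O(\tau)$. With probability tending to one, Step 3 selects a candidate with the following properties. After a common signed permutation of the coordinates of $e$ and the rows of $\Lambda$,*

*(i) $y=(I+\Delta)(e+\Lambda f)$ with $\|\Delta\|=O(\delta)$;*

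*(ii) equations (3) hold for $\psi_i,\chi_i,e_i$ up to $O(\ell^{-3})$, uniformly in $i$;*

*(iii) $\|\mathcal T\operatorname{cov}(\psi(y^0),\chi(y^0))\|_F=o(\sqrt d\,\tau)$.*

*Moreover, for a correct ordering, condition (b) can be met and implies (a), (c) and (d).*

If a correct ordering is supplied, only (b) needs to be checked, one coordinate at a time. The test then runs in polynomial time.

**Lemma 6.** *Under both hypotheses, $\operatorname{rank}\Pi=o_P(d)$. Under the alternative, in the coordinates of Lemma 5,*
$$|\Pi\lambda|^2\ge\tau\{1-\theta^{-2}-o_P(1)\}.$$

## 4 Conclusions

A weak, widely spread confounder in LiNGAM becomes reliably detectable at $d/\{J(J-1)\tau^2\}$ observations. The factor $J-1$ measures exactly what non-Gaussianity contributes. Dependence between estimated external influences, the evidence that ParceLiNGAM uses, is enough to attain this limit when the pairs are combined spectrally.

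The result has limits. Without a supplied ordering, the test searches all orderings, and we do not know whether polynomial time suffices. We do not treat constant $\tau$, where $n$ is proportional to $d$, or noise such as the double exponential, which violates (A1). Below the threshold we rule out consistent tests, but not tests with some power at a fixed level.

## Appendix

We use the following known results.

**Darmois–Skitovitch theorem** (Darmois, 1953; Skitovitch, 1953). If two linear forms in finitely many independent variables are independent, then each variable with a nonzero coefficient in both forms is Gaussian.

**(F1)** A product of light-tailed laws satisfies the Poincaré inequality $\operatorname{var}g\le CE|\nabla g|^2$, and its 1-Lipschitz functions are sub-Gaussian about their means. The constants do not depend on the dimension (Ledoux, 2001). In particular, $|\Lambda f|$ has sub-Gaussian norm $O(\|\Lambda\|_F)$.

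**(F2)** Let $g,g'\in\mathbb R^k$ have sub-Gaussian norms $s,s'$ after centering. Given $N\ge k+t$ observations, with probability at least $1-Ce^{-t}$,
$$\|\widehat{\operatorname{cov}}(g,g')-\operatorname{cov}(g,g')\|\le Css'\sqrt{(k+t)/N},$$
and the sample mean of $g$ has error at most $Cs\sqrt{(k+t)/N}$. This is Bernstein's inequality with a net argument (Vershynin, 2018).

**(F3)** Let $g$ be centered. Suppose that it is a $C$-Lipschitz image of a product of light-tailed laws, or has independent uniformly bounded coordinates. The Hanson–Wright inequality (Adamczak, 2015) states that
$$P(|g^TTg-Eg^TTg|>t)\le2\exp\{-c\min(t^2/\|T\|_F^2,\ t/\|T\|)\}.$$
Combined with Bernstein's inequality, it gives the following for two such Lipschitz images $g,g'\in\mathbb R^d$ of $(e,f)$. For fixed $T$ and $N\ge d+t$, with probability at least $1-Ce^{-t}$,
$$|\operatorname{tr}\,T\{\widehat{\operatorname{cov}}(g,g')-\operatorname{cov}(g,g')\}|\le C\|T\|_F\sqrt{(d+t)/N}.$$

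**(F4)** Taking the lower triangular part multiplies the operator norm by at most $C\log d$ (Kwapień & Pełczyński, 1970). Hence $\|\mathcal TX\|\le C\ell\|X\|$. Also $\|X^\circ\|\le2\|X\|$ and $\|\mathcal TX\|_F\le\sqrt2\|X\|_F$.

We also record some consequences of (A1). For $e\sim p$ we have $EU'(e)=0$ and $E\,eU'(e)=1$. Moreover $|U'(x)|\le K(1+|x|)$, so $U'(e)$ is sub-Gaussian. The ratio $R_s(x)=p(x-s)/p(x)$ satisfies
$$|\log R_s(x)-sU'(x)|\le Ks^2/2,\qquad |\partial_s^kR_s(x)|\le C(1+|x|+|s|)^kR_s(x)\quad(k\le4). \tag{6}$$
The function $G(s,s')=E\,R_s(e)R_{s'}(e)$ is symmetric, and $G(s,0)=1$. For all real $s,s'$,
$$|\log G|\le C(s^2+s'^2),\qquad \log G=J_pss'+c_p\,ss'(s+s')+O(s^4+s'^4), \tag{7}$$
with $J_p$ and $c_p$ bounded over $\mathcal P$. The first bound follows from (6), sub-Gaussianity and Jensen's inequality. The second is Taylor's formula when $|s|+|s'|\le1$, and follows from the first otherwise.

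### Proof of Lemma 1

Put $a=\sqrt{\tau/d}$ and $\mu=a^2\Xi$, so that $\mu=O(\tau)$. The claimed remainder is $O(\tau\mu^2+da^4)$. Note that
$$a\tau\mu\le\tau\mu^2+da^4. \tag{8}$$

**i) A recursion.** Let $u_1=f$ and $u_{i+1}=u_i-\lambda_ix_i$. By (2),
$$q_v(x)/q_0(x)=E_f\prod_iR_{\lambda_iu_i}(x_i).$$
Define $u_i'$ in the same way from $\lambda'$ and an independent copy $f'$. For $x\sim q_0$ independent of $f,f'$, set
$$m_i(\phi)=E\Big[\phi(u_i,u_i')\prod_{j<i}R_{\lambda_ju_j}(x_j)R_{\lambda_j'u_j'}(x_j)\Big].$$
The integral in the lemma is $m_{d+1}(1)$. Integrating out $x_i$ gives $m_{i+1}(\phi)=m_i(T_i\phi)$, where for $e\sim p$
$$T_i\phi(u,u')=E\big[R_{\lambda_iu}(e)R_{\lambda_i'u'}(e)\,\phi(u-\lambda_ie,\ u'-\lambda_i'e)\big].$$

**ii) A bound on moments.** Let $\omega_b=\exp\{b(u^2+u'^2)\}$ with $0<b\le1$. By (6),
$$T_i\omega_b\le\omega_{b+Ca^2}\;E\exp\{(\lambda_iu+\lambda_i'u')(U'(e)-2be)+Ca^2e^2\}.$$
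The variable $U'(e)-2be$ is centered and sub-Gaussian. The Cauchy–Schwarz inequality therefore gives $T_i\omega_b\le\exp(Ca^2)\,\omega_{b+Ca^2}$, with a larger $C$. Fix a small $b>0$. Iterating, and using that $f$ is sub-Gaussian, we obtain for small $\tau$
$$m_i(\omega_b)\le\exp(C\tau)\,E\,\omega_{b+C\tau}(f,f')\le C .$$

**iii) Expansion of one step.** Let $\phi$ be a fixed polynomial. Expand $T_i\phi$ to third order in $(\lambda_i,\lambda_i')$. The coefficients $T^{kl}\phi$ are polynomials in $(u,u')$. The first-order coefficients vanish, because $Ee=EU'(e)=0$. By (6), the remainder is at most $Ca^4\omega_b$. Thus
$$m_{i+1}(\phi)-m_i(\phi)=\sum_{2\le k+l\le3}\lambda_i^k\lambda_i'^{\,l}\,m_i(T^{kl}\phi)+O(a^4). \tag{9}$$
In particular, the sequence $m_i(\phi)$ is bounded and has total variation $O(\tau)$.

We repeatedly sum by parts. If a sequence $c_j$ has maximum modulus and total variation at most $V$, then for the exponents in the definition of $\Xi$,
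$$\Big|\sum_{j<i}\lambda_j^k\lambda_j'^{\,l}c_j\Big|\le2a^{k+l-2}\mu V. \tag{10}$$

Put $s_i=\lambda_i\lambda_i'$, $\rho_i=\sum_{j<i}s_j$ and $X_i=m_i(uu')$. Since $T_i1=G(\lambda_iu,\lambda_i'u')$, equations (7) and (9) give
$$m_{d+1}(1)-1=J_p\sum_is_iX_i+c_p\sum_i\{\lambda_i^2\lambda_i'm_i(u^2u')+\lambda_i\lambda_i'^2m_i(uu'^2)\}+O(da^4).$$
The sequences $m_i(u^2u')$ and $m_i(uu'^2)$ start at zero and have variation $O(\tau)$. By (10), the second sum is $O(a\tau\mu)$, which is admissible by (8).

**iv) The main term.** Direct calculation gives
$$T^{20}(uu')=T^{02}(uu')=-uu',\qquad T^{11}(uu')=J_pu^2u'^2-u^2-u'^2+1.$$
Let $Z_i=m_i(T^{11}(uu'))$. Then $Z_1=J_p-1$, and $Z_i$ has variation $O(\tau)$. Since $X_1=0$, equations (9) and (10) give
$$X_i=\sum_{j<i}s_jZ_j-\sum_{j<i}(\lambda_j^2+\lambda_j'^2)X_j+O(a\mu+da^4).$$
For small $\tau$ this implies $\max_i|X_i|=O(\mu+da^4)$. Summing the first term by parts yields
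$$X_i=\rho_iZ_i-Y_i+O(a\mu+da^4),\qquad Y_i=\sum_{j<i}\{\rho_{j+1}(Z_{j+1}-Z_j)+(\lambda_j^2+\lambda_j'^2)X_j\}.$$

Now multiply by $s_i$ and sum. The sequence $Y_i$ starts at zero and has variation $O(\tau(\mu+da^4))$, so by (10) it contributes $O(\tau\mu^2+da^4)$. The remainder contributes $O(a\tau\mu+da^4)$, because $\sum|s_i|=O(\tau)$. Finally, another summation by parts gives
$$\sum_is_i\rho_iZ_i=\tfrac12\sum_i(\rho_{i+1}^2-\rho_i^2-s_i^2)Z_i=\tfrac12(J_p-1)\rho_{d+1}^2+O(\tau\mu^2+da^4).$$
As $\rho_{d+1}=\lambda^T\lambda'$, the lemma follows. ∎

### Proof of Theorem 1(i)

**i) The second moment.** Choose $p\in\mathcal P$ such that $\gamma'=\gamma J_p(J_p-1)/\{J(J-1)\}<1$. Let $P_0$ and $P_v$ be the laws of $n$ observations from $q_0$ and $q_v$, and put $L_v=dP_v/dP_0$. By Lemma 1,
$$E_0L_vL_{v'}\le C\exp\Big\{(\gamma'+o(1))\frac{(v^Tv')^2}{2d}+C\tau\frac{\Xi^2}d\Big\}.$$

Let $v,v'$ be independent draws, and choose $\zeta>0$ with $\gamma'(1+\zeta)<1$. For fixed $v'$ with $|v'|^2\le(1+\zeta)d$, assumption (A3) gives $E\exp(s\,v^Tv')\le\exp\{s^2(1+\zeta)d/2\}$. Integrating over $s\sim N(0,b/d)$ yields
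$$E\exp\{b(v^Tv')^2/2d\}\le\{1-b(1+\zeta)\}^{-1/2}\qquad\text{for }0<b<1/(1+\zeta).$$
The summands that define $\Xi$ are independent, bounded and centered. Hoeffding's maximal inequality gives $P(\Xi>t\sqrt d)\le10\exp(-ct^2)$.

From now on, condition $v$ and $v'$ on having squared norm at most $(1+\zeta)d$. This changes their laws by $o(1)$ in total variation. Since $\tau\to0$, Hölder's inequality gives
$$E_{v,v'}\Big[\Big(1+\frac{(v^Tv')^2}d\Big)E_0L_vL_{v'}\Big]\le C. \tag{11}$$

**ii) Making the coefficients independent of $v$.** Take $D=I$ and the order $1,\dots,d$. Then $A$ ranges over all lower triangular matrices with unit diagonal. Equation (2) reads $x^*=A_v(e+\lambda f)$ for such a matrix $A_v$, and $\|A_v-I\|=O(\tau)$.

Draw $A_0$ uniformly from the box $|a_{ij}|\le R^{\,i-j}$, $i>j$, independently of $v$. The map $A_0\mapsto A_0A_v$ preserves volume. For fixed $d$, it moves entry $(i,j)$ by at most a constant times $R^{\,i-j-1}$, uniformly in $v$. We may therefore take $R=R(d)$ so large that $(v,A_0)$ and $(v,A_0A_v)$ are at total variation distance $o(1)$.

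Under the first of these two laws for $(v,A)$, the data follow a mixture of our alternatives. Under the second, the data are $A_0X^*$ with $X^*\sim P_v$.

**iii) Testing.** Given a test $\Psi$, let $\bar\Psi(X)=E_{A_0}\Psi(A_0X)$. Then $E_0\bar\Psi\le\alpha$. By ii), the Cauchy–Schwarz inequality and (11),
$$1-\beta-o(1)\le E_0[\bar\Psi\,E_vL_v]\le C\sqrt\alpha .$$

**iv) Estimation.** The ratio $r(\hat w)/\tau$ is bounded, so we may again take $A=A_0A_v$. The unit vector $z$ parallel to $A_0^T\hat w$ is a function of $(A_0,X^*)$, and $r(\hat w)/\tau=(v^Tz)^2/d+O(\tau)$. By (11),
$$E\frac{(v^Tz)^2}d\le E_0\Big\|E_v\Big[L_v\frac{vv^T}d\Big]\Big\|_F\le\Big(E_{v,v'}\Big[\frac{(v^Tv')^2}{d^2}E_0L_vL_{v'}\Big]\Big)^{1/2}=O(d^{-1/2}).\qquad∎$$

### Proof of Lemma 2

Fix $p$. For smooth compactly supported $\phi$ we have $E\phi'=E\phi U'$. With the constraints written in this form, the functions $U'/J_p$ and $(U'(x)-x)/(J_p-1)$ satisfy the linear equations in (3). Their variances are $1/J_p<\sigma_1^2$ and $1/(J_p-1)<\sigma_2^2$.

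Smooth compactly supported functions are dense in $L^2(p)$, and $U'(x)$ and $x$ are linearly independent. So there is a two-dimensional space of such functions on which $\phi\mapsto(E\phi',E\,e\phi)$ is invertible. Approximate the two functions above, and restore the linear equations by small corrections from this space. This gives a finite-dimensional space containing solutions of the linear equations with variances strictly below $\sigma_1^2$ and $\sigma_2^2$.

All the integrals involved are weakly continuous in $p$. Hence the same space works in a neighborhood of $p$, and by compactness one finite-dimensional space works for all of $\mathcal P$. Enlarge it to dimension at least three.

For each $p$ this space contains a nonzero function annihilated by both linear functionals. That function has positive variance, since $p>0$. Adding suitable multiples of it raises the variances to exactly $\sigma_1^2$ and $\sigma_2^2$. By compactness, the variance is a uniformly positive definite form on the space, so the solutions lie in a bounded set. ∎

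### Proof of Lemma 3

Suppose there is a sequence of counterexamples with $\kappa\to0$. Let $q$ be an offending row, and let $q_j$ be its entry of largest modulus. Then $s=(1-q_j^2)^{1/2}$ is bounded away from zero. Write
$$Y=q^Te=q_je_j+sZ,\qquad Y'=se_j-q_jZ,$$
where $Z$ is standardized and independent of $e_j$.

The coefficient vector of $Y'$ is a unit vector orthogonal to $q$. It is therefore a combination, with unit norm, of the other rows of $Q$. By hypothesis, the joint characteristic function of $(Y,Y')$ asymptotically factorizes, and the law of $Y$ approaches $\mathcal P$.

Pass to a subsequence along which $q_j$ and the laws of $e_j$ and $Z$ converge. In the limit $Y$ and $Y'$ are independent, and both $Y$ and $e_j$ have laws in $\mathcal P$. If $q_j\to0$, Lyapunov's central limit theorem makes the limit of $Y$ Gaussian. Otherwise the Darmois–Skitovitch theorem makes the limit of $e_j$ Gaussian. Both contradict $J>1$. ∎

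### Proof of Lemma 4

**i) Equation (4).** Write $\phi(y^0)=\phi(e)+g$ and $\xi(y^0)=\xi(e)+g'$. For a unit vector $w$, the gradient of $w^Tg$ with respect to $e$ is
$$\big(w_i\{\phi_i'(y_i^0)-\phi_i'(e_i)\}\big)_i+\Delta^T\big(w_i\phi_i'(y_i^0)\big)_i .$$
Its mean squared norm is $O(\delta^2)$. The same holds for $g'$, so the Poincaré inequality gives $\|\operatorname{cov}(g,g')\|=O(\delta^2)$. The matrix $\operatorname{cov}(\phi(e),\xi(e))$ is diagonal.

For $i\ne j$, the variable $y_i^0-\Delta_{ij}e_j$ is independent of $e_j$. Taylor expansion around it gives
$$\operatorname{cov}(g_i,\xi_j(e_j))=\operatorname{cov}(\phi_i(y_i^0),\xi_j(e_j))=E\phi_i'(y_i^0)\,\Delta_{ij}\,E\,e_j\xi_j(e_j)+O(\Delta_{ij}^2). \tag{12}$$
The remainders have absolute row and column sums $O(\delta^2)$, and hence operator norm $O(\delta^2)$. Also $E\phi_i'(y_i^0)=E\phi_i'(e_i)+O(\delta)$. This gives the first term in (4). The second comes from $\operatorname{cov}(\phi(e),g')$ in the same way.

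**ii) Equation (5).** Condition on $h=\Lambda f$. This shifts the arguments of $\phi_i$ and $\xi_i$ by $O(|h|)$. The shift preserves the bounds on the derivatives, and changes the diagonal matrices in (4) by $O(|h|)$. So, off the diagonal, the mean conditional covariance equals $\operatorname{cov}(\phi(y^0),\xi(y^0))+O(\delta\sqrt\tau+\delta^2)$.

In Euclidean norm,
$$E[\phi(y)\mid h]=E\phi(y^0)+[\phi']h+O(\delta|h|+|h|^2),$$
and likewise for $\xi$. By (F1), the covariance of the two conditional means is $[\phi']\Lambda\Lambda^T[\xi']+O(\delta\tau+\tau^{3/2})$. Add the two parts and use $\tau\le\delta\le\sqrt\tau$. ∎

### Proof of Lemma 5

We condition on $\Lambda$ and write $h=\Lambda f$. Every probabilistic statement below holds with probability tending to one. Recall that $\sqrt{d/n}$ is of order $\tau$.

**i) Block 0.** The sample second moment matrix $\hat C$ of $e+h$ is $I+O(\sqrt\ell\,\tau)$ by (F2). For every $\pi$, the matrix $M=V_\pi A$ satisfies $M\hat CM^T=I$. Hence all its singular values are $1+O(\sqrt\ell\,\tau)$, and it is that close to an orthogonal matrix $Q$. Condition on block 0.

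**ii) Blocks 1 and 2.** There are at most $\exp(Cd\ell)$ candidates. Apply (F2) and (F3) with $t$ a large multiple of $d\ell$. Simultaneously for all candidates, the sample quantities in (b) and (c) are then within $O(\ell\tau)=o(\delta)$ of their population values.

Let $S=\mathcal T\operatorname{cov}(\psi(y),\chi(y))$. Then also $\|S_1-S\|_F=O(\sqrt d\,\ell\tau)$. Write
$$\operatorname{tr}S_1S_2-\|S\|_F^2=\operatorname{tr}S(S_1-S)+\operatorname{tr}S_1(S_2-S).$$
Apply (F3) to both terms, conditioning on block 1 for the second. For all candidates,
$$\big|\operatorname{tr}S_1S_2-\|S\|_F^2\big|\le C\ell\tau\|S\|_F+C\sqrt d\,\ell^2\tau^2 . \tag{13}$$

By symmetrization and the contraction inequality, the empirical characteristic function of $e+h$ has expected uniform error $O(\sqrt{d\ell/n})=o(1)$ on the ball of radius $2/\kappa$. So, for all $\pi$ at once, the empirical characteristic function of $y$ is within $o(1)$ of that of $Qe$ on the ball of radius $1/\kappa$.

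**iii) A correct ordering passes.** List $e$ in that order. Then $M=I+\Delta$ is lower triangular with positive diagonal, and $MM^T=I+E_0$ with $\|E_0\|=O(\sqrt\ell\,\tau)$. From $\Delta+\Delta^T=E_0-\Delta\Delta^T$ and (F4),
$$\|\Delta\|\le C\ell(\|E_0\|+\|\Delta\|^2).$$
The same inequality holds along the continuous path of Cholesky factors of $I+tE_0$, $0\le t\le1$, which starts at $\Delta=0$. Since $\ell^2\|E_0\|\to0$, we conclude that $\|\Delta\|=O(\ell^{3/2}\tau)=o(\delta)$.

Condition (a) follows. Each $y_i-e_i$ has $L^2$ norm $o(\ell^{-3})$. Hence (b) is met by the points of $\mathcal F$ nearest to the functions of Lemma 2. For the same reason, any functions that meet (b) satisfy claim (ii).

For such functions, Lemma 4 gives $\operatorname{cov}(\chi(y),y)^\circ=o(\delta)$, which proves (c). The term of (4) containing $\Delta^T$ vanishes below the diagonal, and $[e\chi]=O(\ell^{-3})$. Therefore
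$$\|S\|_F\le C\tau+C\sqrt d\,(\delta\ell^{-3}+\delta\sqrt\tau)=O(\sqrt d\,\tau/\ell),$$
and (13) proves (d).

**iv) Every passing candidate is good.** Take $\eta\le1/4$. By (a) and Lemma 3, the rows of $Q$ are within $\eta$ of signed coordinate vectors. Their coordinates are distinct, since the rows are orthogonal. After the corresponding signed permutation, $M=I+\Delta$, and every row of $\Delta$ has norm at most $2\eta$.

Let $\Gamma=\operatorname{cov}(\chi(y),e)$. Let $D_0$ be the diagonal part of $\operatorname{cov}(\chi(y),y)$, and let $D_1=\operatorname{diag}(E\chi_i'(y_i))$. By (b), $D_1-D_0=I+o(1)$. We have
$$\operatorname{cov}(\chi(y),h)=\operatorname{cov}(\chi(y)-\chi(Me),h)=O(\tau).$$
So (c) gives $\Gamma M^T=D_0+O(\delta)$. Multiplying by $M$ gives $\Gamma=D_0M+O(\delta)$.

On the other hand, the expansion used in (12) gives $\Gamma^\circ=D_1\Delta^\circ+E_1$. Here $E_1$ has zero diagonal, and its other entries are at most $C_1\Delta_{ij}^2$ in modulus, with $C_1$ depending only on $K$ and $\mathcal V$. Bounding the row and column sums gives $\|E_1\|\le2C_1\eta\|\Delta^\circ\|$. Thus
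$$(D_1-D_0)\Delta^\circ=-E_1+O(\delta).$$
Choose $\eta\le1/(8C_1)$. Then $\|\Delta^\circ\|=O(\delta)$. The rows of $M$ have norm $1+o(\delta)$ and positive diagonal entries, so also $\Delta_{ii}=O(\delta)$. This proves (i), and (ii) now follows from (b).

Finally, (d) and (13) give $\|S\|_F=o(\sqrt d\,\tau)$. By (5), replacing $y$ with $y^0$ changes $S$ by $O(\tau+\sqrt d\,\delta\sqrt\tau)$ in Frobenius norm. This proves (iii). ∎

### Proof of Lemma 6

In i) and ii), condition on $v$ and blocks 0–2, on the event of Lemma 5. Let $W^0$ be computed like $W$, but from $y^0$, using the same external influences in block 3.

**i) Confounding adds $\Lambda\Lambda^T$.** The vectors $\psi(y)-\psi(y^0)$ and $\chi(y)-\chi(y^0)$ have norm at most $C|\Lambda f|$. Their sub-Gaussian norms are therefore $O(\sqrt\tau)$. By (F2), the difference between the two sample covariances is within $O_P(\tau^{3/2})$ of its population value, which is given by (5).

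By (F4), the remainders contribute $O_P(\ell\delta\sqrt\tau)=o_P(\tau)$ after $\mathcal T$ is applied. Moreover $\|[\psi']\Lambda\Lambda^T[\chi']-\Lambda\Lambda^T\|_F=o(\tau)$, and the diagonal of $\Lambda\Lambda^T$ is $O(\tau/d)$. Since $\tau(\sigma_1\sigma_2)^{-1}\sqrt{n_3/d}\to\theta$, we obtain
$$W=W^0+(\theta/\tau)\Lambda\Lambda^T+o_P(1). \tag{14}$$

**ii) The semicircle law.** Let bars denote centering, and let $t$ index block 3. Define the symmetric matrix $N$ with zero diagonal by
$$N_{ij}=\frac1{\sigma_1\sigma_2\sqrt{n_3d}}\sum_t\bar\psi_i(e_{it})\bar\chi_j(e_{jt}),\qquad i>j .$$
Then $\|W^0-N\|_F^2=o_P(d)$, for three reasons. The population part of $W^0$ is controlled by Lemma 5(iii). Centering at sample means contributes $O_P(\tau)$ in Frobenius norm. Replacing $y^0$ by $e$ changes each entry of the fluctuation by a variable of variance $O(\delta^2/d)$.

We compute the moments of $N$ as in Bai and Yin (1988). Expand $d^{-1}E\operatorname{tr}N^k$ over closed walks $i_1,t_1,i_2,\dots,i_k,t_k,i_1$ in which consecutive variable indices differ. A term vanishes unless each edge $(i,t)$ is used at least twice.

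Suppose a contributing walk has $b$ distinct sample indices and $b'$ distinct variable indices. Its graph is connected and has at most $k$ edges, so $b+b'\le k+1$. Each sample index is visited at least twice, so $b\le k/2$. The factors are bounded, and these walks contribute
$$O\big(n_3^{\,b-k/2}\,d^{\,b'-1-k/2}\big).$$
Since $n_3/d\to\infty$, only $b=k/2$ and $b'=k/2+1$ survive. Such a walk traverses a tree twice, and each sample index joins exactly two variables. Each sample index contributes the factor $\operatorname{var}\psi_i(e_i)\operatorname{var}\chi_j(e_j)=\sigma_1^2\sigma_2^2+o(1)$. The shapes of these walks are counted by the Catalan numbers.

Thus the mean spectral distribution of $N$ tends to the semicircle law on $[-2,2]$. Resampling $(e_{it})_t$ for one $i$ changes $N$ by rank at most two, and hence changes its spectral distribution function by at most $2/d$. The bounded differences inequality gives convergence in probability.

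By the Hoffman–Wielandt inequality and (14), the same limit holds for $W^0$, for $W$ and for
$$H=W^0+(\theta/\tau)\Lambda_*\Lambda_*^T .$$
In particular, $\operatorname{rank}\Pi=o_P(d)$.

**iii) Blocks 0–2 reveal little about $v$.** Let $f_1'$ be an independent copy of $f_1$, and let $G_i$ be the function in (7) for the density of $e_i$. The $\chi^2$ divergence of $e+\lambda f_1$ from $e$ is $E\exp(Y)-1$, where
$$Y=\sum_i\log G_i(\lambda_if_1,\lambda_if_1').$$
By (7), $|Y|\le C\tau(f_1^2+f_1'^2)$ and $EY=O(\tau^2)$. Since $\exp(Y)\le1+Y+Y^2\exp|Y|$, the divergence is $O(\tau^2)$. It bounds the Kullback–Leibler divergence, and adding the other confounders cannot increase it.

Let $\mathcal D$ consist of blocks 0–2 and the external influences in block 3. Let $\mathbb P$ be the law of $(v,\mathcal D)$. Let $\mathbb Q$ be the law under which $v$ has the same marginal but $\mathcal D$ is generated independently, with $\lambda=0$. Then
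$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le Cn\tau^2/\ell=o(d).$$
Every event $\mathcal E$ satisfies $\mathbb P(\mathcal E)\log\{1/\mathbb Q(\mathcal E)\}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$. So events with $\mathbb Q$-probability at most $C\exp(-cd)$ have $\mathbb P$-probability tending to zero.

**iv) The outlier.** The signed permutation $P$ in Lemma 5 is the one nearest to $V_\pi A$ in Frobenius norm. Hence $P$ and $H$ are functions of $\mathcal D$ and the nonrandom parameters. If no candidate passes, set $P=I$ and $H=0$.

Put $u=Pv/\sqrt d$, and fix $\zeta$ in the upper half plane. The resolvent $(H-\zeta)^{-1}$ has norm at most $1/\operatorname{Im}\zeta$. Under $\mathbb Q$, fact (F3) shows that $u^T(H-\zeta)^{-1}u$ deviates from $d^{-1}\operatorname{tr}(H-\zeta)^{-1}$ by any fixed amount with probability at most $C\exp(-cd)$. By ii) and iii), therefore,
$$u^T(H-\zeta)^{-1}u\to m(\zeta)$$
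in probability under $\mathbb P$. Here $m$ is the Stieltjes transform of the semicircle law, which satisfies $\zeta=-m-1/m$.

By (14), $W=H+\theta uu^T+o_P(1)$. The formula for a rank-one update gives
$$u^T(W-\zeta)^{-1}u\to\frac{m(\zeta)}{1+\theta m(\zeta)} .$$
The limit is the Stieltjes transform of a probability measure. For $\theta>1$ it has a pole where $m=-1/\theta$, and the residue shows that the measure has an atom of mass $1-\theta^{-2}$ at $\theta+1/\theta$. Since $|u|\to1$, the spectral measure of $W$ at $u$ converges weakly in probability to this measure. The atom lies in the open interval that defines $\Pi$. Hence $|\Pi u|^2\ge1-\theta^{-2}-o_P(1)$. ∎

### Proof of Theorem 1(ii)

It suffices to argue along an arbitrary sequence of parameters. We use the coordinates of Lemma 5. By Lemmas 4 and 5,
$$\operatorname{cov}(\chi(y),\chi(y))^\circ=(\Lambda\Lambda^T)^\circ+O(\delta\ell^{-3}+\delta\sqrt\tau)=(\Lambda\Lambda^T)^\circ+o(\tau). \tag{15}$$

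Given $v$, block 4 is independent of $\Pi$ and of the candidate. Apply (F2) to $\Pi\chi(y)$, which lies in a space of dimension $o_P(d)$, with $t=\sqrt d$. Its sample covariance has error $o_P(\tau)$. Applying (F2) to each coordinate shows that the diagonal of $\widehat{\operatorname{cov}}_4(\chi(y),\chi(y))$ has error $O_P(\sqrt{\ell/n})=o_P(\tau)$. The diagonal of $\Lambda\Lambda^T$ is $O(\tau/d)$. So the matrix in Step 5 equals
$$\Pi\Lambda\Lambda^T\Pi+o_P(\tau).$$

Under the null its norm is $o_P(\tau)$, and the test accepts. Under the alternative its largest eigenvalue is at least $|\Pi\lambda|^2-o_P(\tau)$, and by Lemma 6 the test rejects.

In the latter case $z$ lies in the range of $\Pi$, and $|\Lambda^Tz|^2\ge\tau\{1-\theta^{-2}-o_P(1)\}$. Since $A^T\hat w=(I+\Delta)^Tz$, the same bound holds for $r(\hat w)$. Finally, $\theta^2\to\gamma$ as $\varepsilon\to0$. ∎

### Proof of Theorem 2

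Run Steps 1–3 with $\varepsilon=1/2$; these steps do not use $\theta$. Reject if
$$\|\widehat{\operatorname{cov}}_4(\chi(y),\chi(y))^\circ\|>\tau/4 .$$
Lemma 5 and equation (15) require only $\|\Lambda\|_F^2=O(\tau)$. By (F2), the sampling error is at most $C\sqrt{d/n}$ with probability tending to one, where $C$ depends only on $K$ and $\mathcal P$. This is below $\tau/8$ for large $\gamma$, which proves the first claim.

Loadings $\lambda_i=\pm\sqrt{\tau/d}$ satisfy $\|(\lambda\lambda^T)^\circ\|=\tau(1-1/d)$. The second claim therefore follows from Theorem 1(i) with random signs. ∎
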